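# Exact Rates and Optimal Stopping for Greedy Ensemble Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy ensemble selection combines a library of $M$ trained models by repeatedly adding, to an equally weighted average, the model that gives the lowest loss on $n$ validation points. It is a standard final stage of automated machine learning, but its statistical accuracy has not been characterised. For large libraries, we determine its worst-case excess risk over the best model, up to constants, for every number of rounds. The best number fixed in advance gives the rate $(\log M/n)^{3/4}\sqrt{\log(n/\log M)}$. This is faster than model selection and than optimisation over the convex hull, but slower than the minimax rate $\log M/n$. Choosing several models jointly in each round makes the rate worse. Finally, we show that a data-dependent stopping rule attains the minimax rate, and that $\log_2\log(n/\log M)+O(1)$ rounds are necessary and sufficient for this.

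## 1 Introduction

This paper concerns the combination of trained predictors $f_1,\dots,f_M$ into an average $\frac1m\sum_{i=1}^m f_{j_i}$, where the indices are chosen using $n$ validation points and may repeat. The most widely used method is the *greedy ensemble selection* of Caruana et al. (2004), which chooses each index in turn to minimise the validation loss of the enlarged average. It is the ensembling step of auto-sklearn (Feurer et al., 2015) and AutoGluon (Erickson et al., 2020).

How much the method overfits the validation set has been a question since its introduction (Caruana et al., 2004, 2006). The answers so far are experimental. Mustafa et al. (2020) report overfitting on small validation sets, while Purucker and Beel (2023) find that imitating the sparse, discrete weights of the method reduces the overfitting of a continuous optimiser.

The natural theoretical framework is *model selection aggregation*, in which a predictor is compared with the best member of the library. For bounded, strongly convex losses the minimax excess risk has order $\log M/n$ (Tsybakov, 2003). This rate is attained with high probability by the star estimator (Audibert, 2007), by $Q$-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014) and by a midpoint estimator (Kanade et al., 2022). Exponential weights attain it in expectation (Høgsgaard et al., 2026). Closest to our subject are the optimal greedy methods of Dai and Zhang (2011) and Dai et al. (2012). These modify the objective with a variance correction, so their analysis does not cover the algorithm used in practice.

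For that algorithm only the two extremes are understood. One round selects a single model, and no selector can improve on the slow rate $\sqrt{\log M/n}$ (Juditsky et al., 2008). Infinitely many rounds minimise the validation loss over the convex hull, which cannot improve on $n^{-1/2}$ for large libraries (Lecué and Mendelson, 2009; Dai et al., 2012). Classical analyses of greedy learning (Lee et al., 1996; Barron et al., 2008) balance an optimisation error of order $1/m$ against an estimation error of order $m\log M/n$, and so also stop at the slow rate. To our knowledge, it was open whether any intermediate number of rounds does better.

We settle this question with the following results:

- We give matching upper and lower bounds for every number of rounds. They cover both the last ensemble and the ensemble with the lowest validation loss. The best attainable exponent of $\log M/n$ is $3/4$.

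- We give matching bounds when $s$ models are selected jointly in each round. The best rate deteriorates roughly as $\sqrt s$. The exactly optimised ensemble of any given size has the slow rate.

- We give a stopping rule with exponent $1-2^{-m}$ when $m$ rounds are available, and prove that no stopping rule does better. With enough rounds, it is minimax optimal both against the best model and, for $M\ge n$, against the best convex combination. A fixed average of the iterates attains $\log M/n$ with no tuning.

Section 2 recalls the aggregation problem and Section 3 describes the algorithms. Section 4 states the results and Section 5 discusses their scope. All proofs are in the supplement.

## 2 Background

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)$. The library $\mathcal F=\{f_1,\dots,f_M\}$ is fixed, as is the case when it was trained on separate data.

### 2.1 Aggregation

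For a loss $\ell$, define the risk and the validation loss by
$$R(f):=\mathbb E\,\ell(f(X),Y),\qquad R_n(f):=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).$$
Fix a minimiser $f^*$ of $R$ over $\mathcal F$. The *excess risk* of $f$ is
$$\mathcal E(f):=R(f)-R(f^*).$$
It can be negative when $f$ is an average. No member of the library is assumed to be close to the Bayes predictor.

In *convex aggregation* the benchmark is instead the best element of $\operatorname{conv}\mathcal F$. For $M\ge n$ the minimax rate of that problem is $\sqrt{\log M/n}$ (Tsybakov, 2003; Lecué, 2013).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the population $L^2$ inner product and norm, and add a subscript $n$ for their empirical versions. The symbol $\asymp$ denotes equality up to absolute constant factors.

### 2.2 Offset Conditions

An estimator $\hat f$ satisfies an *offset condition* if, for some constant $c>0$,
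$$R_n(\hat f)-R_n(f^*)\le-c\|\hat f-f^*\|_n^2 .$$
The negative term absorbs sampling fluctuations and leads to fast rates (Liang et al., 2015; Kanade et al., 2022). Vaškevičius et al. (2020) used this principle to analyse early-stopped mirror descent.

Greedy ensemble selection satisfies only a delayed version, which involves every earlier iterate but not the current one (Lemma 1). Our bounds measure the exact cost of this delay.

## 3 Methods

We first describe the standard algorithm and its block version, and then two new ways to choose the output.

### 3.1 Greedy Ensemble Selection

Let $\mathcal F_s$ be the set of averages of $s$ members of $\mathcal F$, with repetition allowed. Note that $\mathcal F\subseteq\mathcal F_s$.

> **Algorithm 1: Greedy ensemble selection**
>
> **Data:** A library $\mathcal F$, validation data, a number of rounds $m$ and a block size $s$.
>
> **Result:** Ensembles $\hat f_1,\dots,\hat f_m$.
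>
> For $t=1,\dots,m$, choose
> $$g_t\in\operatorname*{argmin}_{g\in\mathcal F_s}R_n\Big(\frac{g_1+\dots+g_{t-1}+g}{t}\Big)$$
> and set $\hat f_t:=(g_1+\dots+g_t)/t$.

Ties may be broken by any measurable rule. The algorithm of Caruana et al. (2004) is the case $s=1$. Implementations return either the last ensemble $\hat f_m$, or an ensemble
$$\tilde f_m\in\operatorname*{argmin}\{R_n(f):f\in\{\hat f_1,\dots,\hat f_m\}\}.$$

### 3.2 Selection in Blocks

For $s>1$ and squared loss, Algorithm 1 is the non-myopic scheme that Teymur et al. (2021) introduced for quantising probability measures. They showed that each round is an integer quadratic programme. Taking $m=1$ gives the ensemble of size $s$ with the lowest validation loss. Related integer programmes are used in ensemble pruning (Zhang et al., 2006).

### 3.3 Choosing the Output

Here $s=1$. Let $L$ be a Lipschitz constant of the loss, fix $\delta\in(0,1)$ and put
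$$\varepsilon:=\sqrt{\log(8M/\delta)/n}.$$

#### 3.3.1 Penalised Stopping

We charge each ensemble for its distance from the first model selected:
$$\operatorname{pen}(t):=L\min\big\{2\varepsilon\sqrt t\,\|\hat f_t-\hat f_1\|_n+6t\varepsilon^2,\ 16\varepsilon\big\}.$$
The output is $\hat f_{\hat t}$, where
$$\hat t\in\operatorname*{argmin}_{1\le t\le m}\ \big[R_n(\hat f_t)+\operatorname{pen}(t)\big].\tag{1}$$
This is a form of sample variance penalisation (Maurer and Pontil, 2009), applied to the improvement over $\hat f_1$. It adds $O(mn)$ operations to the $O(mnM)$ used by Algorithm 1.

#### 3.3.2 Geometric Averaging

An alternative that requires neither $L$ nor $\delta$ is
$$\bar f_m:=\frac1{1-2^{-m}}\sum_{t=1}^m2^{-t}\hat f_t.\tag{2}$$

## 4 Theoretical Assessment

The following assumption is in force from here on.

**Standing Assumption 1.** The models take values in an interval $I$ of length one, and $\varepsilon\le1$. For every $y$, the function $\ell(\cdot,y)$ is $L$-Lipschitz on $I$. There is a $\lambda>0$ such that, for all $y$, all $p,p'\in I$ and all $\theta\in[0,1]$,
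$$\ell\big((1-\theta)p+\theta p',y\big)\le(1-\theta)\ell(p,y)+\theta\ell(p',y)-\lambda\theta(1-\theta)(p-p')^2 .$$

After rescaling, this covers bounded regression with squared loss, the binary Brier score, and the binary logarithmic loss with clipped probabilities. We write $C$ for constants that depend only on $L$ and $\lambda$.

The rate of Algorithm 1 is described by
$$\psi_{m,s}(\varepsilon):=\frac\varepsilon m+\sum_{r=1}^m\min\Big\{\frac\varepsilon m,\ \frac{sm\varepsilon^2}r\Big\}.$$
Equivalently,
$$\psi_{m,s}(\varepsilon)\asymp\begin{cases}\varepsilon/m+sm\varepsilon^2\log(em),& sm^2\varepsilon\le1,\\[2pt] sm\varepsilon^2\log\big(e/(sm\varepsilon)\big),& sm\varepsilon\le1\le sm^2\varepsilon,\\[2pt] \varepsilon,& sm\varepsilon\ge1.\end{cases}\tag{3}$$

**Theorem 1.** *Let $m,s\ge1$. With probability at least $1-\delta$,*
$$\mathcal E(\hat f_m)\le C\,\psi_{m,s}(\varepsilon).$$
*The same bound holds for $\tilde f_m$ with probability at least $1-\min(m,n)\,\delta$.*

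See Appendix A.2 for the proof. The shape of the bound has an informal explanation when $s=1$. Suppose a model at distance $u\le1$ from $f^*$ enters $r$ rounds before the end. Sampling noise can overstate its contribution by $\varepsilon u/m$. However, it was already worth adding when its weight was larger, and this certifies a benefit of about $u^2r/m^3$. Maximising the difference over $u$ gives the $r$th summand of $\psi_{m,1}$. The last model has no such certificate and costs $\varepsilon/m$.

For lower bounds, a *binary problem* is a distribution with $Y\in\{-1,1\}$, together with $M$ models valued in $[-\frac12,\frac12]$ and the squared loss. Then $L=3$ and $\lambda=1$. Put $\varepsilon_0:=\sqrt{\log M/n}$ and consider the condition
$$M\ge\max\{M_0,\ \min(n,m^2s^2)\},\qquad\log M\le n/100,\tag{4}$$
where $M_0$ is an absolute constant. When $M\ge\max(M_0,n)$, it places no restriction on $m$ or $s$.

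**Theorem 2.** *There is an absolute constant $c>0$ such that, whenever (4) holds, some binary problem satisfies*
$$\min\{\mathcal E(\hat f_m),\ \mathcal E(\tilde f_m)\}\ge c\,\psi_{m,s}(\varepsilon_0)$$
*with probability at least $1-1/M$.*

The proof is in Appendix A.4. Under (4), the choice $\delta=M^{-2}$ gives $\varepsilon\le2\varepsilon_0$ and $\min(m,n)\delta\le1/M$. Theorems 1 and 2 therefore match up to constants, including their logarithmic factors.

**Remark 1.** For $s\varepsilon\le1$, Appendix A.7 shows that
$$\min_{m\ge1}\psi_{m,s}(\varepsilon)\asymp\varepsilon^{3/2}\sqrt{s\log\frac e{s\varepsilon}},\qquad\text{attained at}\quad m\asymp\Big(s\varepsilon\log\frac e{s\varepsilon}\Big)^{-1/2}.\tag{5}$$
For $s=1$ and $M\ge n$, the best worst-case rate over all $m$ chosen in advance is thus
$$\Big(\frac{\log M}n\Big)^{3/4}\sqrt{\log\frac n{\log M}}.$$

**Remark 2.** The right-hand side of (5) increases with $s$. Moreover $\psi_{1,s}(\varepsilon)\asymp\varepsilon$ for every $s$, so the exactly optimised ensemble has the slow rate whatever its size. The improvement in Remark 1 therefore cannot be explained by sparse, discrete weights alone. It depends on the weights being found greedily.

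The hard problem in Theorem 2 depends on $m$. This leaves room for a rule that chooses the number of rounds from the data, although the theorem shows that minimising the validation loss is not such a rule. The outputs of Section 3.3 succeed.

**Theorem 3.** *Let $s=1$. With probability at least $1-\delta$, the following hold for all $m\ge1$.*

*(i) The stopping rule (1) satisfies*
$$\mathcal E(\hat f_{\hat t})\le C\,\varepsilon^{2-2^{1-m}}.$$
*In particular, $\mathcal E(\hat f_{\hat t})\le C\log(8M/\delta)/n$ once $m\ge\log_2\log n$.*

*(ii) If $\ell(\cdot,y)$ has a $\kappa$-Lipschitz derivative for every $y$, then also*
$$R(\hat f_{\hat t})\le\min_{f\in\operatorname{conv}\mathcal F}R(f)+32L\varepsilon+\kappa\,\frac{1+\log m}{2m}.$$

*(iii) The average (2) satisfies $\mathcal E(\bar f_m)\le C\log(8M/\delta)/n$ once $m\ge\log_2n$.*

Appendix A.5 contains the proof. With $m=n\le M$ and a smooth loss, parts (i) and (ii) give both minimax rates of Section 2 and the introduction from one run, without splitting the sample. Our last result shows that the dependence on $m$ in part (i) is exact.

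**Theorem 4.** *There are absolute constants $c,B_0>0$ with the following property. Let $s=1$, let (4) hold, and suppose that $\varepsilon_0^{-2^{1-m}}\ge B_0$. Then some binary problem satisfies*
$$\min_{1\le t\le m}\mathcal E(\hat f_t)\ge c\,\varepsilon_0^{2-2^{1-m}}$$
*with probability at least $1-1/M$.*

This is proved in Appendix A.6. It applies to every stopping rule, including one that knows the distribution. If the condition involving $B_0$ fails, the exponent $2-2^{1-m}$ already gives the minimax order. Hence $\log_2\log(1/\varepsilon_0)+O(1)$ rounds are necessary and sufficient for optimal stopping.

## 5 Discussion

Greedy ensemble selection is more accurate, in the worst case, than either of the procedures between which it interpolates. Its usual output is nevertheless suboptimal, and the loss can be removed by changing only which ensemble is returned. These are worst-case statements. The constants have not been optimised, and we have not tested the new outputs on data.

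Three questions remain: (i) the exact rate for libraries too small to satisfy (4), where our upper bounds still hold; (ii) the effect of the bagging and sorted initialisation proposed by Caruana et al. (2004); and (iii) criteria that are not strongly convex, such as classification error.

---

# Supplementary Material

Appendix A.1 collects the tools for the upper bounds, and Appendix A.3 constructs the problems used in both lower bounds.

## A Proof of Theoretical Results

Throughout, write
$$\Delta_t:=R_n(\hat f_t)-R_n(f^*),\qquad D_t:=\|\hat f_t-f^*\|_n,$$
$$\Gamma(f,f'):=[R(f)-R(f')]-[R_n(f)-R_n(f')],$$
with $\Delta_0=D_0=0$. Then $\mathcal E(\hat f_t)=\Delta_t+\Gamma(\hat f_t,f^*)$. We often use $\alpha x-\alpha'x^2\le\alpha^2/(4\alpha')$ for $\alpha'>0$.

### A.1 Preliminary Lemmas

**Lemma 1 (Delayed offset).** *For all $s,t\ge1$,*
$$t\Delta_t\le-\lambda\sum_{i=1}^{t-1}\frac i{i+1}D_i^2.$$

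*Proof.* Since $f^*\in\mathcal F_s$, we have $\Delta_1\le0$. For $t\ge2$, comparison with the choice $g=f^*$ and strong convexity give
$$R_n(\hat f_t)\le\frac{t-1}tR_n(\hat f_{t-1})+\frac1tR_n(f^*)-\lambda\frac{t-1}{t^2}D_{t-1}^2.$$
Hence $t\Delta_t\le(t-1)\Delta_{t-1}-\lambda\frac{t-1}tD_{t-1}^2$, and the claim follows by summation. $\square$

The next lemma is standard. See Boucheron et al. (2013) for the named inequalities.

**Lemma 2.** *(a) For fixed $f,f'\in\operatorname{conv}\mathcal F$ and $x>0$, with probability at least $1-3e^{-x}$,*
$$|\Gamma(f,f')|\le L\|f-f'\|_n\sqrt{2x/n}+3Lx/n.$$

*(b) For fixed $\theta\in(0,1]$, with probability at least $1-\delta/8$,*
$$\sup_{g\in\operatorname{conv}\mathcal F}\big|\Gamma\big(f^*+\theta(g-f^*),f^*\big)\big|\le8L\theta\varepsilon.$$

*Proof.* (a) Put $h=f-f'$, so that $|h|\le1$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
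$$|\Gamma(f,f')|\le L\|h\|\sqrt{2x/n}+2Lx/(3n).$$
The mean of $n$ independent copies of a variable $Z\ge0$ is at least $\mathbb EZ-\sqrt{2x\,\mathbb EZ^2/n}$ with probability at least $1-e^{-x}$ (Maurer, 2003). Taking $Z=h(X)^2$ gives $\|h\|^2\le\|h\|_n^2+\|h\|\sqrt{2x/n}$. Hence $\|h\|\le\|h\|_n+\sqrt{2x/n}$, and substitution proves (a).

(b) Apply symmetrisation and the contraction inequality (Ledoux and Talagrand, 1991, Thm. 4.12). With independent random signs $e_i$, the expected supremum is at most
$$4L\theta\,\mathbb E\max_j\Big|\frac1n\sum_{i=1}^ne_i(f_j-f^*)(X_i)\Big|\le4L\theta\sqrt{2\log(2M)/n}.$$
Changing one observation changes the supremum by at most $2L\theta/n$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt2L\theta\varepsilon$ with probability at most $\delta/(8M)$. Finally, $5\sqrt2<8$. $\square$

### A.2 Proof of Theorem 1

Fix $t\ge1$. Define $S_i:=\sum_{j\le i}(g_j-f^*)$, with $S_0=0$, and
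$$h_k:=f^*+\frac{S_t-S_{t-k}}t,\qquad0\le k\le t.$$
The ensemble $h_k$ keeps the last $k$ rounds and replaces all earlier choices by $f^*$. In particular, $h_0=f^*$ and $h_t=\hat f_t$. We chain along these ensembles, backwards from the last round.

Since $\|S_i\|_n=iD_i$, Lemma 1 gives
$$\Delta_t\le-\frac{\lambda W^2}{t^3},\qquad W^2:=\sum_{i<t}\|S_i\|_n^2.\tag{6}$$

Put $a:=st^2\varepsilon$ and $\bar p:=\lfloor\log_2t\rfloor$. Let $p_0$ be the smallest $p\in\{0,\dots,\bar p\}$ with $2^p\ge a$, or $\bar p$ if there is none. Put $d:=\bar p-p_0$.

**The Good Event:** For $0\le k<k'\le t$, the pair $(h_{k'},h_k)$ is determined by $k$, $k'$ and the $k's$ indices chosen in the last $k'$ rounds. For given $k'$, it therefore lies in a deterministic family of at most $k'M^{k's}$ pairs. Apply Lemma 2(a) to each of them with $x=k's\log(8M/\delta)$. The total failure probability is at most $3\delta\sum_{k'\ge1}k'8^{-k'}<\delta/2$. Otherwise,
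$$\Gamma(h_{k'},h_k)\le\frac{L\varepsilon\sqrt{2k's}}t\big(\|S_{t-k}\|_n+\|S_{t-k'}\|_n\big)+3Lk's\varepsilon^2\tag{7}$$
for all $k<k'$.

Let $\Omega_t$ be the event on which (7) holds and Lemma 2(b) holds with $\theta=\min(1,2^{p_0+1}/t)$. It has probability at least $1-\delta$, and we work on it.

**Bounding the Chain:** For $p<\bar p$, choose an integer $k_p\in[2^p,2^{p+1})$ that minimises $\|S_{t-k}\|_n$, and call the minimum $\sigma_p$. Set $k_{\bar p}:=t$ and $\sigma_{\bar p}:=0$. The dyadic intervals are disjoint, so $\sum_p2^p\sigma_p^2\le W^2$.

Sum (7) over the pairs $(k_p,k_{p+1})$ with $p_0\le p<\bar p$. Using $k_{p+1}<2^{p+2}$ and then the Cauchy–Schwarz inequality,
$$\begin{aligned}\Gamma(\hat f_t,h_{k_{p_0}})&\le\frac{5L\varepsilon\sqrt s}t\sum_{p_0\le p<\bar p}2^{p/2}\sigma_p+12Ls\varepsilon^2\sum_{p_0\le p<\bar p}2^p\\&\le\frac{5L\varepsilon\sqrt{sd}}t\,W+12Lst\varepsilon^2d.\end{aligned}\tag{8}$$
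Since $k_{p_0}/t\le\theta$, we can write $h_{k_{p_0}}=f^*+\theta(g-f^*)$ with $g\in\operatorname{conv}\mathcal F$. Hence $\Gamma(h_{k_{p_0}},f^*)\le16L\varepsilon2^{p_0}/t$. Adding this to (6) and (8), and maximising over $W$, gives
$$\mathcal E(\hat f_t)\le C\,\frac\varepsilon t\,\big(2^{p_0}+ad\big).$$

**Overall Bound:** Let $w:=\sum_{r=1}^t\min(1,a/r)$, so that $\psi_{t,s}(\varepsilon)=\varepsilon(1+w)/t$. Since $w\ge\min(t,\lfloor a\rfloor)$,
$$2^{p_0}\le\min\{t,\max(1,2a)\}\le2(1+w).$$
For each $p$ with $p_0\le p<\bar p$, the terms with $2^p\le r<2^{p+1}$ contribute at least $a/2$ to $w$. Thus $ad\le2w$, and
$$\mathcal E(\hat f_t)\le C\psi_{t,s}(\varepsilon)\qquad\text{on }\Omega_t.\tag{9}$$
Taking $t=m$ proves the first claim.

**The Ensemble with Lowest Validation Loss:** Work on the intersection of the events $\Omega_t$ with $t\le\min(m,n)$. If $t\ge n$ then $a\ge t$, because $n\varepsilon\ge1$. In that case $d=0$, and the proof of (9) uses only Lemma 2(b) with $\theta=1$, which is part of $\Omega_n$. So (9) holds for all $t\le m$.

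Suppose that $\tilde f_m=\hat f_t$. The case $t=m$ is done, so let $t<m$. We claim that
$$\mathcal E(\hat f_t)\le C\phi_t,\qquad\phi_t:=\psi_{t,s}(\varepsilon)-\varepsilon/t.$$
If $a\ge1$, then $\varepsilon/t\le\phi_t$ and the claim follows from (9).

If $a<1$, then $p_0=0$, $k_0=1$ and $t<n$. Put $W_+^2:=\sum_{i\le t}\|S_i\|_n^2$. The definition of $\tilde f_m$ and Lemma 1 give
$$\Delta_t\le\Delta_{t+1}\le-\frac{\lambda W_+^2}{8t^3}.$$
Bound $\Gamma(h_1,h_0)$ by (7) and add (8), to obtain
$$\Gamma(\hat f_t,f^*)\le\frac{7L\varepsilon\sqrt{s(\bar p+1)}}t\,W_++12Lst\varepsilon^2(\bar p+1).$$
Hence $\mathcal E(\hat f_t)\le Cst\varepsilon^2(\bar p+1)$. Here $\phi_t=st\varepsilon^2\sum_{r\le t}1/r\ge st\varepsilon^2(\bar p+1)/2$, which proves the claim.

It remains to compare $\phi_t$ with $\phi_m$. We have
$$\phi_t=\varepsilon\int_0^1\min\Big\{1,\frac{st\varepsilon}{\lceil tx\rceil/t}\Big\}\,\mathrm dx,\qquad\frac{\lceil mx\rceil}m\le x+\frac1m\le2\,\frac{\lceil tx\rceil}t\quad(x>0).$$
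Therefore $\phi_t\le2\phi_m\le2\psi_{m,s}(\varepsilon)$. $\square$

### A.3 A Family of Hard Problems

Assume (4), so that $\varepsilon_0\le1/10$. Fix an integer $T$ with $1\le T\le\sqrt M$, and set
$$K:=\lceil M^{1/3}\rceil,\qquad\rho:=10^{-3},\qquad\eta:=\varepsilon_0/16.$$

**The Distribution:** The input $X$ consists of independent uniform signs $\zeta_0,\dots,\zeta_T$ and $\xi_{\tau j}$, for $1\le\tau\le T$ and $1\le j\le K$. The label $Y\in\{-1,1\}$ satisfies
$$\mathbb E[Y\mid X]=\frac{\zeta_0}2+\frac1{2T}\sum_{\tau=1}^T\zeta_\tau.$$

**Lemma 3.** *If $M_0$ is large enough, then with probability at least $1-1/M$:*

*(a) for any two of the variables $Y,\zeta_\tau,\xi_{\tau j}$, the empirical and population inner products differ by at most $3\varepsilon_0$;*

*(b) for every $\tau\ge1$ there is an index $j(\tau)$ with $\langle Y,\xi_{\tau j(\tau)}\rangle_n\ge\varepsilon_0/8$.*

*Proof.* There are at most $M$ variables. By Hoeffding's inequality, (a) fails with probability at most $M^{-5/2}$.

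The quantities $n\langle Y,\xi_{\tau j}\rangle_n$ are independent, and each is distributed as a sum $\Sigma$ of $n$ independent uniform signs. Let $\vartheta=\varepsilon_0/2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(e^{\vartheta\Sigma}\ge\tfrac12\cosh^n\vartheta\big)\ge\tfrac14(1+\tanh^2\vartheta)^{-n}\ge\tfrac14M^{-1/4}.$$
On this event $\vartheta\Sigma\ge n\vartheta^2/3-\log2\ge n\vartheta^2/4$, because $n\vartheta^2=\frac14\log M$ is large. Thus $\Sigma/n\ge\varepsilon_0/8$. It follows that (b) fails with probability at most $\sqrt M\exp(-M^{1/12}/4)$. $\square$

We work on this event for both lower bounds.

**The Models:** Let $0<u\le\rho$ and $q\ge0$, with $qu\le\rho$. By the intermediate value theorem, the equation $z=qu(1+z^2)$ has a root in $[0,2qu]$. Put $\beta:=uz$ and $\omega:=u^2+\beta^2$. Then
$$\beta=q\omega,\qquad0\le\beta\le2\rho u,\qquad u^2\le\omega\le2u^2.$$
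A model of *type* $\tau$, *amplitude* $u$ and parameter $q$ is one of the $K$ functions
$$v=u\,\xi_{\tau j}+\beta\,\zeta_\tau-\eta u\,\zeta_0.$$
We call it *lucky* if $j=j(\tau)$. Its coefficients have $\ell_1$ norm at most $2u$, so it takes values in $[-\frac12,\frac12]$. It satisfies
$$2\langle Y,v\rangle=q\omega/T-\eta u.\tag{10}$$

Each library below consists of fewer than $M$ such models, padded with copies of the zero function, for which $u=\omega=0$. In particular, $\mathcal E(f)\ge R(f)-R(0)$.

Let $[\cdot,\cdot]$ be the population inner product of linear functions after the coordinate $\zeta_0$ is deleted. Then $[v,v]=\omega$. For any two models $[v,v']\ge0$, with equality if their types differ. By (10), an average $f$ of models $v_1,\dots,v_k$ therefore satisfies
$$R(f)-R(0)=\|f\|^2-2\langle Y,f\rangle\ge\frac1k\sum_{i=1}^k\Big(\frac{\omega_i}k-\frac{q_i\omega_i}T+\eta u_i\Big).\tag{11}$$

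**Empirical Inner Products:** Lemma 3(a) gives
$$\big|\langle v,v'\rangle_n-[v,v']\big|\le(12\varepsilon_0+\eta^2)uu'\le13\varepsilon_0uu',\qquad2\langle Y,v\rangle_n\le\frac{q\omega}T+12\varepsilon_0u.\tag{12}$$
For a lucky model, Lemma 3(b) and $6(2\rho+\eta)\le1/16$ give
$$2\langle Y,v\rangle_n\ge\frac{q\omega}T-\eta u+\frac{\varepsilon_0u}4-6\varepsilon_0(\beta+\eta u)\ge\frac{q\omega}T+\frac{\varepsilon_0u}8.\tag{13}$$

**One Round of the Algorithm:** Write $G_t:=g_1+\dots+g_t$ and
$$A_t:=t\big[R_n(\hat f_t)-R_n(0)\big]=\|G_t\|_n^2/t-2\langle Y,G_t\rangle_n,$$
with $G_0=0$ and $A_0=0$. In round $t$ the algorithm minimises, over $g\in\mathcal F_s$,
$$J_t(g):=\frac{\|g\|_n^2+2\langle G_{t-1},g\rangle_n}t-2\langle Y,g\rangle_n.$$
Expanding $\|G_t\|_n^2$ shows that
$$A_t\le A_{t-1}+\min_{g\in\mathcal F_s}J_t(g)\le A_{t-1},\tag{14}$$
where the last step uses $J_t(0)=0$.

Let $g$ be an average of models of amplitude $u$. By (12), replacing the empirical inner products in the fraction by $[\cdot,\cdot]$ changes it by at most $26\rho\varepsilon_0u$. If these models are all lucky and share the parameter $q$, then (13) gives
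$$J_t(g)\le\frac{[g,g]+2[G_{t-1},g]}t-\frac{q\omega}T-\frac{\varepsilon_0u}{12}.\tag{15}$$
In the other direction, every single model satisfies
$$J_t(v)\ge\frac\omega t-\frac{q\omega}T-13\varepsilon_0u.\tag{16}$$

### A.4 Proof of Theorem 2

Let $N:=ms$ and $T:=\min(N,\lfloor1/\varepsilon_0\rfloor)$. Then $T^2\le\min(N^2,n)\le M$. Write $\psi:=\psi_{m,s}(\varepsilon_0)$. We first construct a library for which
$$R_n(0)-R_n(\hat f_m)\ge\rho\psi/64,\tag{17}$$
and then show that this apparent gain forces a true loss of the same order.

**The Case $N\le1/\varepsilon_0$:** Here $T=N$. Put $a:=sm^2\varepsilon_0$ and define
$$u_0:=\rho,\qquad u_r:=\rho\min\big(1,\ a\,2^{-\lceil\log_2r\rceil}\big)\quad(1\le r\le m/2).$$
The library contains all models with $q=1$ and one of these amplitudes. There are at most $TK(2+\log_2m)<M$ of them, if $M_0$ is large.

Consider round $t=m-r$, where $0\le r\le m/2$. Earlier rounds have used at most $N-s$ types. Let $g$ be the average of $s$ lucky models with amplitude $u_r$ and distinct unused types. Then $[g,g]=\omega/s$ and $[G_{t-1},g]=0$. Since $t\ge m/2$ and $ru_r\le\rho a$,
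$$\frac\omega{st}-\frac\omega{sm}\le\frac{4ru_r^2}{sm^2}\le4\rho\varepsilon_0u_r.$$
By (15), $J_t(g)\le-\varepsilon_0u_r/16$. Summing with (14) gives
$$-A_m\ge\frac{\rho\varepsilon_0}{32}\Big(1+\sum_{1\le r\le m/2}\min(1,a/r)\Big)\ge\frac{\rho\varepsilon_0}{64}\Big(1+\sum_{r=1}^m\min(1,a/r)\Big),$$
because the terms are non-increasing. Dividing by $m$ proves (17).

**The Case $N>1/\varepsilon_0$:** Here $1/T\le2\varepsilon_0$. The library contains the $TK<M$ models with $u=\rho$ and $q=0$.

Fix the data and a round $t\ge m/2$. Let $g$ be the average of $s$ independent uniform draws from the $T$ lucky models. Taking expectations over these draws,
$$\mathbb E\,\frac{[g,g]+2[G_{t-1},g]}t\le\frac{\rho^2}{st}+\frac{2\rho^2}T\le6\rho^2\varepsilon_0.$$
By (15), some $g\in\mathcal F_s$ has $J_t(g)\le-\rho\varepsilon_0/16$. There are at least $m/2$ such rounds, so $-A_m\ge m\rho\varepsilon_0/32$. Since $\psi\le2\varepsilon_0$, this proves (17).

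**From Apparent Gain to True Loss:** Let $f$ be an average of $k\le N$ library members, with mean amplitude $\bar u$. In both cases $q/T\le1/k$, so (11) gives
$$R(f)-R(0)\ge\varepsilon_0\bar u/16\ge0.$$
The coefficients of $f$ have $\ell_1$ norm at most $2\bar u$. By Lemma 3(a),
$$R_n(0)-R_n(f)\le R(0)-R(f)+12\varepsilon_0\bar u^2+12\varepsilon_0\bar u\le13\varepsilon_0\bar u.$$
Consequently
$$\mathcal E(f)\ge\frac{R_n(0)-R_n(f)}{208}.$$
Both $\hat f_m$ and $\tilde f_m$ are averages of this kind, and $R_n(\tilde f_m)\le R_n(\hat f_m)$. The theorem follows from (17). $\square$

### A.5 Proof of Theorem 3

**The Good Event:** For each $t\ge1$, apply Lemma 2(a) to all pairs in $\mathcal F_t\times\mathcal F$, with $x=(t+1)\log(8M/\delta)$. The total failure probability is at most $3\sum_{t\ge1}(\delta/8)^{t+1}<\delta/2$. Also apply Lemma 2(b) with $\theta=1$. With probability at least $1-\delta$,
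$$|\Gamma(f,f')|\le L\big(2\varepsilon\sqrt t\,\|f-f'\|_n+6t\varepsilon^2\big)\qquad(t\ge1,\ f\in\mathcal F_t,\ f'\in\mathcal F),\tag{18}$$
$$|\Gamma(f,f')|\le16L\varepsilon\qquad(f,f'\in\operatorname{conv}\mathcal F).\tag{19}$$
In particular, $|\Gamma(\hat f_t,\hat f_1)|\le\operatorname{pen}(t)$ for every $t$.

**Part (i):** For every $t\le m$, the definition of $\hat t$ gives
$$\mathcal E(\hat f_{\hat t})\le\Delta_{\hat t}+\operatorname{pen}(\hat t)+\Gamma(\hat f_1,f^*)\le\Delta_t+\operatorname{pen}(t)+\Gamma(\hat f_1,f^*).$$
Using (18) and $\|\hat f_t-\hat f_1\|_n\le D_t+D_1$, we obtain
$$\mathcal E(\hat f_{\hat t})\le\Delta_t+L\big(2\varepsilon\sqrt t\,D_t+4\varepsilon\sqrt t\,D_1+12t\varepsilon^2\big).\tag{20}$$
Put $z_t:=\max(1,D_t/\varepsilon)$. The case $t=1$ gives $\mathcal E(\hat f_{\hat t})\le18L\varepsilon^2z_1$.

There is nothing to prove if $\mathcal E(\hat f_{\hat t})\le0$, so assume that it is positive. For $t\ge2$, Lemma 1 implies
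$$\Delta_t\le-\frac\lambda{4t}\big(D_1^2+D_{t-1}^2\big).$$
Insert this into (20) and bound the terms in $D_1$ by their maximum. This gives
$$\frac\lambda{4t}D_{t-1}^2\le2L\varepsilon\sqrt t\,D_t+12Lt\varepsilon^2+\frac{16L^2t^2\varepsilon^2}\lambda.$$
Hence $z_{t-1}^2\le C_1t^3z_t$ for $2\le t\le m$, where $C_1:=1+56L/\lambda+64L^2/\lambda^2$. Since $z_m\le1/\varepsilon$, iterating backwards yields
$$\log z_1\le\sum_{t=2}^\infty2^{1-t}\log(C_1t^3)+2^{1-m}\log(1/\varepsilon).$$
The series converges, so $z_1\le C\varepsilon^{-2^{1-m}}$, as required. Finally, $\varepsilon\ge n^{-1/2}$, so $\varepsilon^{-2^{1-m}}\le e$ when $m\ge\log_2\log n$.

**Part (ii):** We use the averaging argument of Jones (1992), in the equal-weight form found in Teymur et al. (2021, Thm. 1). Let $f\in\operatorname{conv}\mathcal F$, and compare $g_t$ with a random library member whose mean is $f$. Smoothness and convexity give
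$$t\big[R_n(\hat f_t)-R_n(f)\big]\le(t-1)\big[R_n(\hat f_{t-1})-R_n(f)\big]+\frac\kappa{2t},$$
where the first term on the right is absent for $t=1$. Thus
$$R_n(\hat f_m)-R_n(f)\le\kappa\,\frac{1+\log m}{2m}.$$
Since $0\le\operatorname{pen}\le16L\varepsilon$, we also have $R_n(\hat f_{\hat t})\le R_n(\hat f_m)+16L\varepsilon$. Applying (19) to the pair $(\hat f_{\hat t},f)$ proves the claim.

**Part (iii):** By Lemma 1 and (18),
$$\mathcal E(\hat f_t)\le2L\varepsilon\sqrt t\,D_t+6Lt\varepsilon^2-\frac\lambda{2t}D_{t-1}^2.$$
Multiply by $2^{-t}$ and sum over $t\le m$. For $t<m$, the terms involving $D_t$ are
$$2^{-t}\Big(2L\varepsilon\sqrt t\,D_t-\frac\lambda{4(t+1)}D_t^2\Big)\le2^{-t}\,\frac{4L^2t(t+1)\varepsilon^2}\lambda,$$
and these bounds sum to at most $C\varepsilon^2$. The term involving $D_m$ is at most $2L\varepsilon\,2^{-m}\sqrt m\le2L\varepsilon\,2^{-m/2}$, which is at most $2L\varepsilon^2$ when $m\ge\log_2n$. Jensen's inequality and $1-2^{-m}\ge\frac12$ complete the proof. $\square$

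### A.6 Proof of Theorem 4

Let $B_0:=13/\rho$ and $B:=\varepsilon_0^{-2^{1-m}}\ge B_0$. Use Appendix A.3 with $T=m$. This is allowed because $m\le B^{2^{m-1}}=1/\varepsilon_0$, so that $m^2\le\min(n,m^2)\le M$.

**The Library:** For each $i\le m$, include the $K$ models of type $i$ with
$$u_i:=\rho\varepsilon_0B^{2^{i-1}},\qquad q_i:=m/i.$$
These amplitudes satisfy
$$u_1\ge13\varepsilon_0,\qquad u_m=\rho,\qquad u_i\ge Bu_{i-1},\qquad u_{i-1}^2=\rho\varepsilon_0u_i.$$
In particular, $u_i/i$ and $u_i/i^2$ are increasing. Hence $q_iu_i\le u_m=\rho$, as the construction requires. Note also that $q_i/T=1/i$.

**Inductive Argument:** We claim that round $t$ selects a model of type $t$. Suppose this holds for all earlier rounds. Then type $t$ is unused, and (15) shows that its lucky model has $J_t\le-\varepsilon_0u_t/12$.

The zero function has $J_t=0$. By (16), a model of type $i>t$ has
$$J_t\ge\omega_i\Big(\frac1t-\frac1i\Big)-13\varepsilon_0u_i\ge u_i\Big(\frac{u_i}{i^2}-13\varepsilon_0\Big)\ge0,$$
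and a model of type $i<t$ has
$$J_t\ge-2u_{t-1}^2-13\varepsilon_0u_{t-1}\ge-3\rho\varepsilon_0u_t.$$
Since $3\rho<1/12$, every minimiser has type $t$. This proves the claim.

**Overall Bound:** We have $\sum_{i<t}\omega_i\le4\rho\varepsilon_0u_t$. By (11), for every $t\le m$,
$$\mathcal E(\hat f_t)\ge\frac1t\Big(\eta u_t-\sum_{i<t}\omega_i\Big)\ge\frac{\varepsilon_0u_t}{20t}\ge\frac{\varepsilon_0u_1}{20}=\frac\rho{20}\,\varepsilon_0^{2-2^{1-m}}.\qquad\square$$

### A.7 Evaluation of the Rate

Put $a=sm^2\varepsilon$. The sum $\sum_{r\le m}\min(1,a/r)$ has order $a\log(em)$ if $a\le1$, has order $a\log(em/a)$ if $1\le a\le m$, and equals $m$ if $a\ge m$. This gives (3).

For (5), let $\gamma:=s\varepsilon\le1$ and $b:=\sqrt{\gamma\log(e/\gamma)}\le1$. By (3), the choice $m=\lfloor1/b\rfloor$ gives $\psi_{m,s}(\varepsilon)=O(\varepsilon b)$. Conversely, up to constants, $\psi_{m,s}(\varepsilon)/\varepsilon$ is at least:

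- $\gamma^{1/4}$, if $m\le\gamma^{-1/4}$;
- $1/m+\gamma m\log(e/\gamma)$, if $\gamma^{-1/4}\le m\le\gamma^{-1/2}$;
- $\sqrt\gamma\log(e/\gamma)$, if $m\ge\gamma^{-1/2}$, since $x\log(e/x)$ increases on $(0,1]$.

Each of these is at least a constant multiple of $b$, which proves (5). $\square$
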